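# Minimax rates for binary regression with noisy functionally decomposable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary regression when the matrix predictor is a noisy observation of $r$ disjoint blocks, whose strengths are unknown monotone functions of a latent, uniformly distributed response probability. Lee, Li, Zhang and Wang introduced this model, observed that its level sets are halfspaces in the absence of noise, and used the noisy version in simulations. We determine what accuracy is possible under Gaussian noise. Averages of halfspace classifiers can be inconsistent already for two blocks. For known blocks and noise level, and sample sizes $C_0r\le n\le r^{18/5}$, the minimax $L_1$ and $L_2$ errors are $(r/n)^{5/13}$, up to powers of $\log(n/r)$. If the signal-to-noise ratio is at most $\Lambda\ge1$, the rate becomes $\min\{\Lambda^{1/5}(r/n)^{2/5},(r/n)^{5/13}\}$. When $n\le r^3$, observing the latent probabilities in the training set would allow the rate $(r/n)^{1/2}$, again up to logarithms. The latent index therefore has a polynomial statistical cost.

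*Keywords:* Matrix-valued predictors, minimax lower bounds, latent monotone curves, Gaussian mixtures, level set aggregation

## 1 Introduction

A population of networks often varies along one unobserved scale, such as the risk of a disease. Connections strengthen or weaken along this scale, each at its own pace, and only a noisy network and a binary outcome are recorded.

Lee, Li, Zhang and Wang [1] describe such data by *functionally decomposable matrices*. Their method estimates the regression function $\mu(\boldsymbol X)=\mathbb P(y=1\mid\boldsymbol X)$ by averaging weighted halfspace classifiers. With $t_n=r(s_1+s_2)\log d/n$ and negligible approximation error, their $L_1$ bound is $t_n^{1/3}$ under typical regularity and $t_n^{1/2}$ at best. Example 5 of [1] establishes halfspace level sets for noiseless decomposable matrices, and their Appendix A singles out the unobserved index as the main difficulty. Their comparison study, however, uses noisy matrices. We ask how far the theory can be extended to that case.

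### 1.1 Our contributions

Throughout, the index is uniform and the noise is Gaussian with known variance. The blocks are known unless stated otherwise.

First, we give a noisy two-block example on which every average of halfspace classifiers has error bounded away from zero.

Second, we find the optimal rate among all estimators. For $C_0r\le n\le r^{18/5}$ and signal-to-noise ratio at most $\Lambda\in[1,\infty]$, up to logarithmic factors,

$$
\text{minimax error}\ \asymp\ \min\Big\{\underbrace{\Lambda^{1/5}(r/n)^{2/5}}_{\text{moderate signal}},\ \underbrace{(r/n)^{5/13}}_{\text{strong signal}}\Big\}.
$$

The lower bound holds up to $n=r^6$. It uses oscillations that affect $\mu$ to first order but affect the law of $\boldsymbol X$ essentially only to second order.

Third, we construct an estimator that attains this rate without any smoothness or margin condition. It is not computationally efficient. Unknown blocks add at most $t_n^{1/2}$ to its error.

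Lastly, we show that observed training indices permit the rate $(r/n)^{1/2}$, up to logarithms, when $n\le r^3$.

### 1.2 Related work

To our knowledge, no minimax rate was previously known for this regression problem. Three lines of research are close to it.

#### 1.2.1 Level sets and index models

Probability estimation through weighted classification goes back to [2, 3]. The matrix theory of [1] requires halfspaces to approximate the level sets. Monotone single index models [4] have parallel level sets, and their nonlinear extension [5] assumes that the regression function factors through the projection onto a smooth curve. Our curve may be discontinuous, and $\mu$ is a posterior mean.

#### 1.2.2 Seriation

Flammarion, Mao and Rigollet [6] study noisy matrices whose columns are monotone or unimodal after an unknown row permutation. This is a fixed-design relative of our predictor model. Their target is the mean matrix. We predict a new label, which requires accuracy only in a weaker, integrated metric on the curve.

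#### 1.2.3 Gaussian mixtures

Compactly supported Gaussian location mixtures admit nearly parametric rates in fixed dimension, with a logarithmic power that grows with the dimension [7]. Doss, Wu, Yang and Zhou [8] obtain optimal high-dimensional rates for a fixed number of components. Neither result gives our rates, since both our dimension and our number of components grow.

We borrow moment tensors and spectral dimension reduction from [8]. Moment matching is a standard device for mixture lower bounds [9], and our localization is related to the tail certificates of list-decodable estimation [10]. The exponent $2/5$ comes from Bronshtein's entropy bound for convex functions [11].

### 1.3 Notation and organization

Put $\kappa=r/n$ and $\ell=\log(1/\kappa)$. We always assume $n\ge C_0r$ for a sufficiently large absolute constant $C_0$. We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le C\ell^Cb$, with $C$ absolute.

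The norm $\|\cdot\|$ is Euclidean, $\phi$ is the standard normal density on $\mathbb R^r$, and $V_+$ is the set of unit vectors with nonnegative coordinates. Let $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. A curve is *nondecreasing* if all its coordinates are, and its *diameter* is that of its range.

Section 2 states the model, and Section 3 describes its geometry. Section 4 defines the estimator, and Section 5 gives the rates. Proofs are in the Appendix.

## 2 Three learning problems

Let $\boldsymbol B_1,\dots,\boldsymbol B_r\in\{0,1\}^{d\times d}$ be rank-one matrices with disjoint supports, contained in $s_1$ rows and $s_2$ columns. The model of [1, Example 5] is

$$
\pi\sim\mathrm{Uniform}[0,1],\qquad \boldsymbol X=\boldsymbol B_0+\sum_{s=1}^r g_s(\pi)\boldsymbol B_s+\sigma\boldsymbol E,\qquad \mathbb P(y=1\mid\pi,\boldsymbol X)=\pi .
$$

Here $\boldsymbol E$ has i.i.d. standard normal entries and is independent of $\pi$. The baseline $\boldsymbol B_0$ and the monotone functions $g_s:[0,1]\to\mathbb R$ are unknown. We observe $n$ independent copies of $(\boldsymbol X,y)$.

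For $\sigma>0$, set $x_s=\langle\boldsymbol X,\boldsymbol B_s\rangle/(\sigma\|\boldsymbol B_s\|_F)$. The component of $\boldsymbol X$ orthogonal to the blocks is independent of $(\pi,x,y)$. The problem therefore reduces to

$$
x=\theta(\pi)+Z,\qquad Z\sim N(0,I_r),\qquad \mu(x)=\mathbb E(\pi\mid x),
$$

where $\theta$ is an arbitrary curve with monotone coordinates. We call $\|\theta(1)-\theta(0)\|$ the signal-to-noise ratio. With norms taken under the law of $x$, define

$$
\mathcal R_i(\Lambda)=\inf_{\hat\mu}\ \sup_{\|\theta(1)-\theta(0)\|\le\Lambda}\mathbb E\|\hat\mu-\mu\|_{L_i},\qquad i=1,2 .
$$

**Question 1.** Can halfspace aggregation remain consistent when $\sigma>0$?

**Question 2.** What is the smallest error achievable by any method?

**Question 3.** How much is lost because the training indices are unobserved?

## 3 From halfspaces to latent curves

### 3.1 A limit of level set aggregation

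Allow the empty set and the whole space as halfspaces. The estimator of [1] is then a convex combination of halfspace indicators, whatever loss and tuning parameters are used.

**Proposition 1** (Inconsistency of halfspace aggregation)**.** There is an absolute $c>0$ with the following property. For every $\sigma>0$ and every system of $r\ge2$ blocks, some monotone $g_1,\dots,g_r$ give $\|f-\mu\|_{L_1}\ge c$ for every convex combination $f$ of halfspace indicators.

This answers Question 1. It does not contradict [1, Theorem 3], which assumes a vanishing approximation error.

### 3.2 A weak metric on curves

For curves $\gamma,\delta$ and a weight $q$ on $[0,1]$, write

$$
p_{\gamma,q}(x)=\int_0^1q(u)\,\phi(x-\gamma(u))\,du,\qquad \rho(\delta)=\sup_{t\in[0,1]}\Big\|\int_0^t\delta(u)\,du\Big\| .
$$

**Proposition 2** (Dimension-free stability)**.** Let $\gamma,\gamma'$ be nondecreasing curves of diameter at most one, and let $q:[0,1]\to[0,1]$ be affine. Then $h(p_{\gamma,q},p_{\gamma',q})\lesssim\rho(\gamma-\gamma')$.

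Thus only the primitives of the coordinates need to be approximated, and these are convex.

The following heuristic explains the exponent. Divide $[0,1]$ into $L$ windows whose images are well separated. In each, place $J$ oscillations of amplitude $1/J$ in unknown directions. They carry about $rLJ$ unknown signs and change $\mu$ by about $1/(LJ^2)$.

Each label supplies information of order $1/(L^2J^4)$ about the signs. After a suitable cancellation, each unlabeled matrix supplies only $J^{-5}$. Equating both quantities with $rLJ/n$ gives $J=L^2$ and $L=\kappa^{-1/13}$. The resulting error is $\kappa^{5/13}$.

## 4 Estimation

Fix an integer resolution $H$ with $4\le H\le1/(\ell\sqrt\kappa)$, and set

$$
\varepsilon=1/H,\quad R=\sqrt{8\ell},\quad D=200R,\quad \eta=C_1\sqrt{\kappa\ell},\quad k=\lceil r^{3/5}\rceil,\quad u_j=(j+\tfrac12)\varepsilon .
$$

Here $C_1$, and $C_2$ below, are large absolute constants.

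### 4.1 Localization from unlabeled matrices

The following steps are run for each choice of coordinate signs. Let $P_n$ be the empirical law of $x$ in the first half of the sample. Let $\hat Q_v(u)=\min\{t:P_n(\langle v,x\rangle\le t)\ge u\}$. For each $j\in[H-2]$, make the choices below, using a default value whenever a choice is impossible.

**(P1)** Choose $v_j\in V_+$ with $\hat Q_{v_j}((j+\frac54)\varepsilon)-\hat Q_{v_j}((j-\frac14)\varepsilon)\ge4R$. Put
$$G_j=\{x:\langle v_j,x\rangle>\hat Q_{v_j}((j-\tfrac14)\varepsilon)+2R\}.$$

**(P2)** Choose $c_j\in\mathbb R^r$ with $|\hat Q_v(u_j)-\langle v,c_j\rangle|\le7R$ for all $v\in V_+$.

**(P3)** Choose $v_j^\pm\in V_+$ so that the wedges
$$S_j(t)=\{x:\langle v_j^+,x-c_j\rangle\le t,\ \langle v_j^-,c_j-x\rangle\le t\}$$
satisfy $P_n(x\in S_j(30R),\ \langle v,x-c_j\rangle>63R)\le4\eta^2$ for all unit $v$.

**(P4)** Among subspaces $A$ of dimension at most $2k+2$ that contain $v_j^\pm$, choose $A_j$ to minimize, within $\kappa$, the supremum over unit $v\perp A$ of
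$$\hat\Psi_j(v)=P_n\big[\mathbb 1(x\in S_j(30R))\min\{\langle v,x-c_j\rangle^2,4D^2\}\big].$$
If $2k+2\ge r$, take $A_j=\mathbb R^r$.

These conditions are semialgebraic, so the choices can be made measurably.

### 4.2 Aggregation of local posterior means

A *candidate* consists of the following items.

1. The coordinate signs and a set $\mathcal I\subset[H-2]$.
2. For each $j\in[H-2]$, a halfspace $G_j'$. It is either $G_j$ or $\{x:\langle v_i^+,x-c_i\rangle>28R\}$ for some $i\in\mathcal I$.
3. For each $j\in\mathcal I$, a number $m\in\kappa\mathbb N$ and a nonempty list of disjoint *cells* $[t,t+w]\subset[0,1]$, with $w>0$ and endpoints in $\kappa\mathbb Z$.
4. For each cell, a curve $\gamma'$ from a net of Lemma 3 with radius $\tau=\varepsilon/\sqrt{mw}$. It is either net (a), with a specified $b\in\kappa\mathbb N$, or net (b), with $A=A_j$ and $\lambda=\ell^{C_2}(\sqrt{\kappa m}+m/k^2)/w$.

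Let $T_j$ be the union of the cells of $j$, and put $\vartheta_j(t+wu)=c_j+\gamma'(u)$ on each cell. Define

$$
f_j(x)=\frac{\int_{T_j}u\,\phi(x-\vartheta_j(u))\,du}{\int_{T_j}\phi(x-\vartheta_j(u))\,du},\qquad f_0(x)=\varepsilon\max\big(\{0\}\cup\{j:x\in G_j'\}\big).
$$

The candidate predicts $f_j(x)$ for the first $j\in\mathcal I$ with $x\in S_j(28R)$. If there is no such $j$, it predicts $f_0(x)$.

The estimator $\hat\mu$ is the least squares fit to $\mathbb 1(y=1)$ on the second half of the sample, among candidates whose items take at most $K$ bits to write down. The budget $K$ is specified in the proof of Theorem 2.

## 5 Statistical learning theory

**Theorem 1** (Lower bound)**.** *Suppose $C_0r\le n\le r^6$ and $\Lambda\in[1,\infty]$. For every system of blocks and every $\sigma>0$,*

$$
\mathcal R_1(\Lambda)\gtrsim\ell^{-6}\min\{\Lambda^{1/5}\kappa^{2/5},\ \kappa^{5/13}\}.
$$

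**Theorem 2** (Accuracy of the estimator)**.** *Suppose $n\ge C_0r$ and $4\le H\le1/(\ell\sqrt\kappa)$.*

*(a) With a suitable $K=K(n,r,H)$, for every curve with monotone coordinates,*

$$
\mathbb E\|\hat\mu-\mu\|_{L_2}^2\lessapprox\underbrace{H^{-2}}_{\text{resolution bias}}+\underbrace{(\kappa H)^{5/4}}_{\text{hidden directions}}+\underbrace{r^{3/5}H/n}_{\text{detected directions}} .
$$

*(b) With a suitable $K=K(n,r,H,\Lambda)$, if the signal-to-noise ratio is at most $\Lambda\in[1,\infty)$,*

$$
\mathbb E\|\hat\mu-\mu\|_{L_2}^2\lessapprox H^{-2}+\kappa\big(\Lambda^2+\sqrt{\Lambda H}\big)+H/n .
$$

*If the blocks are unknown, including them in the candidate adds $O(t_n)$ to both bounds.*

Together these results answer Question 2.

**Corollary 1** (Minimax rate)**.** For $C_0r\le n\le r^{18/5}$ and $\Lambda\in[1,\infty]$, both $\mathcal R_1(\Lambda)$ and $\mathcal R_2(\Lambda)$ equal

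$$
\min\{\Lambda^{1/5}(r/n)^{2/5},\ (r/n)^{5/13}\}
$$

up to powers of $\log(n/r)$. If $\Lambda\le(n/r)^{1/13}$, the conclusion holds for $C_0r\le n\le r^6$.

**Example 1** (One function per entry)**.** Let every entry be its own block, so $r=d^2$. With unrestricted signal, the minimax error is $(d^2/n)^{5/13}$, up to logarithms, for $C_0d^2\le n\le d^{36/5}$.

**Example 2** (Diagonal blocks)**.** Let the blocks be the $r=d$ diagonal entries, and take $n=r^6$. Up to logarithms, every estimator has worst-case error at least $r^{-25/13}$, whereas $t_n^{1/2}$ is $r^{-2}$. No method can therefore extend the fastest rate of [1] to the noisy model.

The last result addresses Question 3.

**Proposition 3** (Observed indices)**.** Suppose the training indices are also observed and $C_0r\le n\le r^3$. Then some estimator has $\mathbb E\|\hat\mu-\mu\|_{L_2}\lessapprox\kappa^{1/2}$ for every curve with monotone coordinates.

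## 6 Discussion

Noise changes both the appropriate estimator and the attainable accuracy for decomposable matrices. Halfspaces suffice where the curve moves quickly. Where it moves slowly, our estimator uses local posterior means, and their complexity determines the rate.

The sharp result concerns a growing number of blocks and does not identify the logarithmic powers. For unrestricted signal and $n>r^{18/5}$, Theorem 2 gives $\kappa^{5/13}+(r^{3/5}/n)^{1/3}$ up to logarithms, and we do not know whether the second term is needed. Polynomial-time estimation and nonuniform latent indices also remain open.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

Let $(\theta_1,\theta_2)$ equal $(0,0)$, $(1,0)$ and $(1,1)$ on the successive thirds of $[0,1]$, and keep the other coordinates constant. Condition on $x=(x_1,x_2)$ and apply Jensen's inequality. It then suffices to consider

$$
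f_\lambda(x)=\int\mathbb 1(\langle w,x\rangle+b>0)\,d\lambda(w,b),
$$

where $\lambda$ is a probability measure on the unit sphere of $\mathbb R^3$. The indicator depends continuously on $(w,b)$ in $L_1$, so these functions form a compact subset of $L_1$. We show that $\mu$ lies outside it.

For all but countably many directions $x$, the sum $f_\lambda(tx)+f_\lambda(-tx)$ tends to $\lambda(w\ne0)+2\lambda(w=0,b=1)$ as $t\to\infty$. This limit does not depend on $x$. In contrast, $\mu(tx)+\mu(-tx)$ tends to $\frac56+\frac16$ when $x_1,x_2>0$, and to $\frac12+\frac16$ when $x_1>-x_2>0$. Hence $\mu$ is not almost everywhere equal to any $f_\lambda$. □

### A.2 Proof of Proposition 2

By scaling we may assume $\max q=1$, so $\int q\ge\frac12$. Each curve $\gamma_s=(1-s)\gamma+s\gamma'$ is nondecreasing and lies in the box $[\gamma_s(0),\gamma_s(1)]$, of diameter at most one.

Apply Lemma 1(b) and (c) with $o=\int q\gamma_s/\int q$. This gives

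$$
\int(\partial_sp_{\gamma_s,q})^2/p_{\gamma_s,q}\lesssim\rho(\gamma-\gamma')^2 .
$$

Integrating $\partial_s\sqrt{p_{\gamma_s,q}}$ over $s\in[0,1]$ and using Minkowski's inequality proves the claim. □

### A.3 Proof of Theorem 1

Set $M=\lceil\ell\rceil$, $w=1/(2M+2)$, $\beta=1/(5M+5)$, $r'=\lfloor r/2\rfloor$, and

$$
L=\min\{\lfloor1+(\Lambda-1)/\ell\rfloor,\ \lfloor\kappa^{-1/13}\rfloor\},\qquad J=\lfloor\tfrac14(\kappa L^3)^{-1/5}\rfloor .
$$

Since $n\le r^6$ and $\kappa$ is small,

$$
L^2\le\kappa^{-2/13}\le8J,\qquad J\le\min\{r',\kappa^{-1/5}\},\qquad n\asymp rL^3J^5. \tag{1}
$$

**Step 1: one window.** For $a=0,\dots,M$, let $\psi_a=(-1)^a\binom Ma2^{-M}$ and $\iota_a=\mathbb 1(a\text{ is even})$. Then

$$
\sum_a\psi_aP(a)=0\ \text{ for polynomials $P$ of degree less than }M,\qquad\sum_a\psi_a\iota_a=\tfrac12. \tag{2}
$$

Call $[w(2a+\iota_a),\,w(2a+\iota_a+1))$ *round* $a$. Divide it into $2J$ equal pieces, indexed lexicographically by $(i,e)\in[J]\times\{0,1\}$.

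For $\omega\in\{\pm1\}^{J\times r'}\cup\{0\}$, define $\gamma_\omega=(c,z)\in\mathbb R^J\times\mathbb R^{r'}$ on piece $(a,i,e)$ by

$$
c_{i'}=\frac{\beta}{\sqrt J}\{a+\mathbb 1(i'<i+e)\},\qquad
z_j=\frac{\beta}{J\sqrt{r'}}\{4Ja+4i+2e-3+(2e-1)\psi_a\omega_{ij}\}.
$$

Let $\zeta=\beta(\mathbf 1_J/\sqrt J,\ 4\cdot\mathbf 1_{r'}/\sqrt{r'})$. Outside the rounds, put $\gamma_\omega=a\zeta$, where $a$ is the number of completed rounds. Pad with zeros to obtain a curve in $\mathbb R^r$.

The numbers $4Ja+4i+2e-3$ run through consecutive odd integers, and $|\psi_a|\le1$. Hence $\gamma_\omega$ is nondecreasing. It lies in the box $\mathcal K=[0,(M+1)\zeta]$, of diameter $\sqrt{17}/5<1$.

Write $\delta=\gamma_\omega-\gamma_0$. On piece $(a,i,e)$ we have $\delta=(2e-1)\psi_av_i$, where $v_i=(0,\beta\omega_{i\cdot}/(J\sqrt{r'}))$ has norm $\beta/J$. The integrals over paired pieces cancel, so $\rho(\delta)\le\beta J^{-2}$.

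For uniformly random signs, the quantity $\Gamma(\omega)=J^{-2}\sum_{i,i'}\langle v_i,v_{i'}\rangle^2$ has mean at most $\beta^4J^{-4}(1/J+1/r')\le2\beta^4J^{-5}$. At least half of the sign matrices therefore satisfy $\Gamma\le4\beta^4J^{-5}$. By Hoeffding's inequality and greedy selection, they contain a set $\Omega$ with $|\Omega|\ge\frac12\exp(Jr'/8)$ and pairwise Hamming distances at least $Jr'/4$.

**Step 2: information in one window.** For $\omega\in\Omega$ and $o\in\mathcal K$, we claim that, in the norm of Lemma 1,

$$
\|p_{\gamma_\omega,u}-p_{\gamma_0,u}\|_o^2\lesssim\beta^2J^{-4},\qquad
\|p_{\gamma_\omega,1}-p_{\gamma_0,1}\|_o^2\lesssim\beta^2J^{-5}. \tag{3}
$$

Here the subscripts $u$ and $1$ denote the weights $q(u)=u$ and $q\equiv1$. The first bound follows by integrating Lemma 1(c) along $\gamma_0+s\delta$.

For the second, apply Taylor's formula to

$$
\int\{(\gamma_0+\delta-o)^{\otimes k}-(\gamma_0-o)^{\otimes k}\}\,du .
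$$

The linear term is a sum of $k$ permutations of $\int\delta\otimes(\gamma_0-o)^{\otimes(k-1)}du$. For fixed $(i,e)$, the value of $\gamma_0$ is affine in $a$. By (2), this tensor vanishes when $k\le M$. For larger $k$ its norm is at most one.

The remainder is the integral, against $(1-s)\,ds$, of $k(k-1)$ permutations of $\int\delta\otimes\delta\otimes(\gamma_0+s\delta-o)^{\otimes(k-2)}du$. The squared norm of this tensor is at most

$$
\iint\langle\delta(u),\delta(u')\rangle^2\,du\,du'\le\Gamma(\omega).
$$

Lemma 1(a) now bounds the second quantity in (3) by a constant times

$$
\sum_{k>M}k^2/k!+\Gamma(\omega)\lesssim\kappa^2+\beta^4J^{-5}.
$$

Since $J^{-5}\ge\kappa$ and $\beta^2\ge\kappa$, the claim follows.

**Step 3: separation in one window.** Let $U$ be uniform, let $P_\omega$ be the law of $x=\gamma_\omega(U)+Z$, and put $\nu_\omega(x)=\mathbb E_\omega(U\mid x)$. Let $\chi^2$ be the largest chi-square divergence of $P_\omega$ from $P_0$ over $\omega\in\Omega$. Lemma 1(b) and (3) give $\chi\lesssim J^{-5/2}$.

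The midpoint of piece $(a,i,e)$ is $\bar u_e=w\{2a+\iota_a+(4i+2e-3)/(4J)\}$. Thus

$$
\bar u_1c_{i'}(a,i,1)-\bar u_0c_{i'}(a,i,0)=\frac{\beta\bar u_1}{\sqrt J}\,\mathbb 1(i'=i)+\frac w{2J}\,c_{i'}(a,i,0).
$$

Sum against $\psi_a$. By (2), only the term containing $\iota_a$ survives. Each piece has length $w/(2J)$, so

$$
\int_0^1u\,c_i(u)\{z_{\omega,j}(u)-z_{0,j}(u)\}\,du=\frac{s_0\,\omega_{ij}}{\sqrt{Jr'}},\qquad s_0=\frac{w^2\beta^2}{4J^2}\asymp\ell^{-4}J^{-2}. \tag{4}
$$

Fix distinct $\omega,\omega'\in\Omega$. Let $Q(x)=x_c^\top Ax_z$, where $A=(\omega-\omega')/\|\omega-\omega'\|_F$ and $x_c,x_z$ are the two groups of coordinates. We have $\mathbb E_\omega[\nu_\omega Q]=\mathbb E_\omega[UQ]$ and $\|\omega-\omega'\|_F\ge\sqrt{Jr'}$. Hence (4) yields

$$
\mathbb E_\omega[\nu_\omega Q]-\mathbb E_{\omega'}[\nu_{\omega'}Q]\ge s_0 .
$$

Also $\mathbb E_0(Q^2\mid U)=(c^\top Az)^2+\|Az\|^2+\|A^\top c\|^2+1\le4$. Replacing both expectations by $\mathbb E_0$ therefore costs at most $4\chi$. By (1), $\chi\le s_0/\ell^2$, so $\mathbb E_0[(\nu_\omega-\nu_{\omega'})Q]\ge s_0/2$.

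A Gaussian polynomial of degree at most two satisfies $\|Q\|_{L_p}\le(p-1)\|Q\|_{L_2}$ for $p\ge2$ [12, Chapter 5]. Applied conditionally on $U$, this gives $\|Q\|_{L_\ell(P_0)}\le2\ell$. Since $|\nu_\omega-\nu_{\omega'}|\le1$, Hölder's inequality gives

$$
(\mathbb E_0|\nu_\omega-\nu_{\omega'}|)^{1-1/\ell}\ge s_0/(4\ell).
$$

As $s_0/(4\ell)\ge\kappa=\exp(-\ell)$, we conclude that

$$
\mathbb E_0|\nu_\omega-\nu_{\omega'}|\gtrsim s_0/\ell. \tag{5}
$$

**Step 4: many windows.** Greedy selection gives $\mathcal C\subset\Omega^L$ whose elements differ pairwise in at least $L/2$ positions, with $|\mathcal C|\ge(|\Omega|/4)^{L/2}$. Thus $\log|\mathcal C|\gtrsim rLJ$. For $(\omega_b)\in\mathcal C$, $b\in[L]$ and $u\in[0,1)$, set

$$
\theta\Big(\frac{b-1+u}L\Big)=\gamma_{\omega_b}(u)+\xi_b,\qquad\xi_b=(b-1)\ell(M+1)\zeta ,
$$

and let $\theta(1)=\theta(1-)$. This curve is nondecreasing, with diameter at most $1+(L-1)\ell\le\Lambda$. Take $\boldsymbol B_0=0$.

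Reveal the window $b$ of each training observation, which can only help the estimator. Given $b$, the two labels have weights $q^+(u)=(b-1+u)/L$ and $q^-=1-q^+$. Each weight has the form $\alpha\pm u/L$ with $0\le\alpha\le2\bar q$, where $\bar q=\int q$.

By Lemma 1(b) and (3), the conditional chi-square divergence from the law with all $\omega_b=0$ is at most a constant times

$$
\beta^2J^{-5}+\beta^2L^{-2}J^{-4}\,(1/\bar q^++1/\bar q^-).
$$

The average of the last factor over $b$ is $O(1+\log L)=O(\ell)$. By (1), the Kullback–Leibler divergence of the whole sample from this common law is

$$
O\big(n\ell^{-1}L^{-2}J^{-4}\big)=O(rLJ/\ell)\le\tfrac14\log|\mathcal C| .
$$

Fano's inequality shows that every test for the element of $\mathcal C$ errs with average probability at least $\frac12$.

**Step 5: reduction to testing.** The projections of successive windows onto $\zeta/\|\zeta\|$ are at least $0.8(\ell-1)$ apart. Some function $\hat b(x)$ therefore equals $b$ except with probability $\kappa$.

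Let $\mu^*(x,b)=\mathbb E(\pi\mid x,b)=\{b-1+\nu_{\omega_b}(x-\xi_b)\}/L$. Both $\mu^*(x,b)$ and its conditional mean $\mu(x)$ are within $\kappa$ of $\mu^*(x,\hat b(x))$ in $L_1$.

Given $\hat\mu$, let $\hat\nu_b(x)$ be $L\hat\mu(x+\xi_b)-(b-1)$, clipped to $[0,1]$. Then

$$
\|\hat\mu-\mu\|_{L_1}\ge L^{-2}\sum_b\mathbb E_0|\hat\nu_b-\nu_{\omega_b}|-\chi/L-2\kappa .
$$

By (5), the metric in the first term separates the elements of $\mathcal C$ by a constant times $s_0/(\ell L)$. The other two terms are negligible in comparison. Applying Step 4 to the minimum-distance test gives

$$
\mathcal R_1(\Lambda)\gtrsim s_0/(\ell L)\asymp\ell^{-5}L^{1/5}\kappa^{2/5}.
$$

Finally, $L\gtrsim\ell^{-1}\min\{\Lambda,\kappa^{-1/13}\}$. □

### A.4 Proof of Theorem 2

We use two standard facts.

* Least squares over a finite class $\mathcal F$ of $[0,1]$-valued functions has expected squared error at most $2\min_{f\in\mathcal F}\|f-\mu\|_{L_2}^2+C(1+\log|\mathcal F|)/n$ [13, Theorem 7.1].
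* For a class of sets with shatter function $\mathsf S$, with probability at least $1-\delta$, every member satisfies $|\sqrt{P_n}-\sqrt P|\lesssim\sqrt{\log(8\mathsf S(2n)/\delta)/n}$. This follows from the relative deviation inequalities in [14, Theorem 5.1].

By Sauer's lemma, with probability at least $1-\kappa$,

$$
\big|\sqrt{P_n(F)}-\sqrt{P(F)}\big|\le\eta\quad\text{for all intersections $F$ of at most three halfspaces.} \tag{6}
$$

The complementary event contributes at most $\kappa\le\varepsilon^2$ to the risk. On (6), we exhibit a candidate with squared error $\lessapprox\varepsilon^2$ and count its bits.

Choose the signs that make $\theta$ nondecreasing. Note that $\eta\le\varepsilon/100$ and that a standard normal variable exceeds $R$ with probability at most $\kappa^4$.

**Step 1: quantiles.** For $v\in V_+$, the function $\langle v,\theta(\cdot)\rangle$ is nondecreasing. By (6), $P_n$ and $P$ differ by at most $2\eta$ on halfspaces. Therefore, for $u\in[\varepsilon/4,1-\varepsilon/4]$,

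$$
\langle v,\theta(u-\varepsilon/4)\rangle-R\le\hat Q_v(u)\le\langle v,\theta(u+\varepsilon/4)\rangle+R. \tag{7}
$$

Call $j\in[H-2]$ *slow* if $\theta$ has diameter at most $6R$ on $I_j=[j\varepsilon,(j+1)\varepsilon]$, and *fast* otherwise.

For fast $j$, the direction of $\theta((j+1)\varepsilon)-\theta(j\varepsilon)$ satisfies (P1). For any solution of (P1), (7) shows that whenever $|\langle v_j,Z\rangle|<R$,

$$
\pi\le(j-1)\varepsilon\ \Rightarrow\ x\notin G_j,\qquad\pi\ge(j+2)\varepsilon\ \Rightarrow\ x\in G_j. \tag{8}
$$

For slow $j$, the point $\theta(u_j)$ satisfies (P2). The positive and negative parts of $c_j-\theta(u_j)$ thus have norms at most $14R$. Hence $\|c_j-\theta(u_j)\|\le20R$.

**Step 2: wedges.** Fix a slow $j$ and drop the subscript. The directions from Lemma 2(d) with $t=31R$ make the population probability in (P3) at most $\kappa^4\le\eta^2$. By (6), they satisfy (P3).

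Conversely, for any solution of (P3), that population probability is at most $9\eta^2$ for every unit $v$. Test it on the two directions, $v^+$ and $-v^-$, given by Lemma 2(d) with $t=64R$. We obtain

$$
\mathbb P\big(x\in S(30R),\ \|\theta(\pi)-c\|>128R\big)\le18\eta^2+\kappa^4\le20\eta^2. \tag{9}
$$

Let $N$ be the smallest interval containing $\{u:\|\theta(u)-c\|\le128R\}$. Bounding positive and negative parts by monotonicity gives $\|\theta-c\|\le128\sqrt2R\le D$ on $N$.

Let $W=\{u:\theta(u)\in S(29R)\}$, which is an interval. Both $N$ and $W$ contain $I_j$. Given $\pi=u\in W$, we have $x\in S(30R)$ with probability at least $\frac12$. Together with (9) and the Gaussian tail bound, this gives

$$
|W\setminus N|\le40\eta^2,\qquad\mathbb P(x\in S(28R),\ \pi\notin W)\le\kappa^4. \tag{10}
$$

Let $[t_0,t_0+m]$ be the smallest interval with endpoints in $\kappa\mathbb Z$ that contains $W\cup N$. Then $\varepsilon\le|N|\le m\le2|N|$.

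**Step 3: subspaces.** Let $\Psi$ be the population version of $\hat\Psi$. By (9), $P(S(30R))\le2m$. Writing the truncated square as an integral of indicators and using (6) gives

$$
\sup_{\|v\|=1}|\hat\Psi(v)-\Psi(v)|\lessapprox\sqrt{\kappa m}.
$$

Put $F=\{x\in S(30R),\ \pi\in N\}$. If a unit vector $v$ is orthogonal to the two normals of $S$, then $\langle v,Z\rangle$ is independent of $(\pi,\mathbb 1_F)$. On $F$, truncation requires $|\langle v,Z\rangle|>D$. With (9), it follows that

$$
\big|\Psi(v)-\mathbb P(F)-\mathbb E[\mathbb 1_F\langle v,\theta(\pi)-c\rangle^2]\big|\lessapprox\kappa .
$$

The last expectation lies between $\frac12\int_{W\cap N}\langle v,\theta-c\rangle^2du$ and $\int_N\langle v,\theta-c\rangle^2du$. Compare $A_j$ in (P4) with the subspace from Lemma 2(c) for $N$, enlarged by the two normals. This yields

$$
\int_{W\cap N}\langle v,\theta(u)-c\rangle^2du\lessapprox\sqrt{\kappa m}+m/k^2\quad\text{for all unit }v\perp A_j. \tag{11}
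$$

**Step 4: local approximation.** By Lemma 2(b), $W\cap N$ splits into $O(\ell)$ intervals on which $\theta$ has diameter at most one. In each, take the largest closed subinterval with endpoints in $\kappa\mathbb Z$, and keep it if it has positive length. These are the cells. By (10), their union $T$ satisfies $|W\setminus T|\lessapprox\kappa$, and in particular is nonempty.

For a cell $[t,t+w]$, put $\gamma(u)=\theta(t+wu)-c$. Let $b$ be $\|\gamma(1)-\gamma(0)\|_1/\sqrt r$, rounded up to $\kappa\mathbb N$. By (11), $\gamma$ belongs to both classes of Lemma 3, with the parameters of Section 4.2. Choose $\gamma'$ from the smaller net, with $\rho(\gamma-\gamma')\le\tau$.

Let $q(u)=(u-t_0)/m$. Let $p_+$ and $p_-$ be the integrals of $\phi(x-\theta(u))$ over $W$ with weights $q$ and $1-q$. Define $p'_\pm$ in the same way from $\vartheta_j$ and $T$. Then

$$
\mu_W(x):=\mathbb E(\pi\mid x,\pi\in W)=t_0+\frac{m\,p_+}{p_++p_-},\qquad f_j=t_0+\frac{m\,p'_+}{p'_++p'_-}.
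$$

We use the elementary inequality

$$
(p_++p_-)\Big(\frac{p_+}{p_++p_-}-\frac{p'_+}{p'_++p'_-}\Big)^2\le\sum_\pm\big(\sqrt{p_\pm}-\sqrt{p'_\pm}\big)^2 .
$$

To see it, write $(\sqrt{p_+},\sqrt{p_-})$ and $(\sqrt{p'_+},\sqrt{p'_-})$ in polar coordinates and use $|\cos^2\alpha-\cos^2\alpha'|\le|\sin(\alpha-\alpha')|$.

The quantity $h^2$ is subadditive over sums of densities. Proposition 2, applied to each cell, therefore gives

$$
\mathbb E[(f_j-\mu_W)^2;\ \pi\in W]\lesssim m^2\Big(\sum_{\text{cells}}w\tau^2+|W\setminus T|\Big)\lessapprox m\varepsilon^2 .
$$

Moreover, $|\mu(x)-\mu_W(x)|\le\mathbb P(\pi\notin W\mid x)$. By (10),

$$
\mathbb E[(f_j-\mu)^2;\ x\in S_j(28R)]\lessapprox m_j\varepsilon^2. \tag{12}
$$

**Step 5: global approximation.** Let $\mathcal I$ be a maximal set of slow indices whose points $\theta(u_j)$ are pairwise more than $R$ apart. If $u\in N_j$, then $\|\theta(u)-\theta(u_j)\|\le220R$. By Lemma 2(a), each $u$ belongs to at most $440^2+1$ of the intervals $N_j$, $j\in\mathcal I$. Hence $\sum_{j\in\mathcal I}m_j\lesssim1$, and the errors (12) sum to $\lessapprox\varepsilon^2$.

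For fast $j$, take $G_j'=G_j$. For slow $j$, choose $i\in\mathcal I$ with $\|\theta(u_i)-\theta(u_j)\|\le R$, and take $G'_j=\{\langle v_i^+,x-c_i\rangle>28R\}$. Then $\|\theta-c_i\|\le27R$ on $I_j$.

Let $O$ be the complement of $\bigcup_{i\in\mathcal I}S_i(28R)$. Except with probability $6H\kappa^4$, the projections of $Z$ on all the vectors $v_j,v_j^\pm$ are smaller than $R$ in absolute value. Suppose this holds and $x\in O$. Then (8) also holds for $G'_j$ when $j$ is slow:

* If $\pi\le j\varepsilon$, monotonicity gives $\langle v_i^+,x-c_i\rangle<28R$.
* If $\pi\ge(j+1)\varepsilon$, it gives $\langle v_i^-,c_i-x\rangle<28R$. Since $x\notin S_i(28R)$, we must have $x\in G_j'$.

Consequently $|f_0(x)-\pi|\le3\varepsilon$. By conditional Jensen's inequality,

$$
\mathbb E[(f_0-\mu)^2;\ x\in O]\le\mathbb E[(f_0-\pi)^2;\ x\in O]\le9\varepsilon^2+6H\kappa^4 .
$$

The candidate thus has total squared error $\lessapprox\varepsilon^2$.

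**Step 6: counting bits.** Everything except the indices within the nets takes $\lessapprox r+H$ bits. For a cell of $j$, put $z=m_jH\ge1$. Then $1/\tau\le z$, and $\sum_{\text{cells}}z\lessapprox H$.

By Lemma 3, the cost of a cell is, up to logarithms, at most

$$
\min\big\{rz^{1/2},\ kz+r(\kappa H)^{1/2}z^{3/2}+rz^2/k^2\big\}\le z\big\{k+r(\kappa H)^{1/4}+rk^{-2/3}\big\}.
$$

The inequality uses $\min(A,B)\le A^{1/2}B^{1/2}$ for the middle term and $\min(A,B)\le A^{2/3}B^{1/3}$ for the last. Since $k\asymp r^{3/5}$, the budget

$$
K=\ell^C\big(r+r\kappa^{1/4}H^{5/4}+r^{3/5}H\big)
$$

suffices. The least squares inequality proves (a).

For (b), Lemma 2(a) gives $|\mathcal I|\le1+\Lambda^2$, so there are $\lessapprox\Lambda^2$ cells. Increments of a nondecreasing curve add in the $\ell_1$ norm, and the cells have bounded overlap. Rounding the numbers $b$ adds $\lessapprox\kappa H\le1$ in total. Hence $\sum_{\text{cells}}b\lessapprox\Lambda$. By Lemma 3(a) and Cauchy–Schwarz, the nets cost

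$$
\lessapprox\sum_{\text{cells}}\big(r+r\sqrt{bz}\big)\lessapprox r\Lambda^2+r\sqrt{\Lambda H}
$$

bits. Thus $K=\ell^C(r\Lambda^2+r\sqrt{\Lambda H}+H)$ suffices.

If the blocks are unknown, run Section 4.1 for every system of blocks. Naming the correct system takes $O(r(s_1+s_2)\log d)$ further bits. □

### A.5 Proofs of Corollary 1 and Proposition 3

*Proof of Corollary 1.* Theorem 1 and $\mathcal R_1\le\mathcal R_2$ give the lower bounds.

If $\Lambda>\kappa^{-1/13}$, use Theorem 2(a) with $H=\lceil\kappa^{-5/13}\rceil$. The first two terms have order $\kappa^{10/13}$. The third has order $r^{-2/5}\kappa^{8/13}$, which is at most $\kappa^{10/13}$ when $n\le r^{18/5}$.

Otherwise use Theorem 2(b) with $H=\lceil\Lambda^{-1/5}\kappa^{-2/5}\rceil$. For $n\le r^6$, every term is $O(\Lambda^{2/5}\kappa^{4/5})$. □

*Proof of Proposition 3.* Take $H=\lfloor1/(\ell\sqrt\kappa)\rfloor$, and apply (6) to $(x,\pi)\in\mathbb R^{r+1}$. For a cell $[t,t+w]$ of $j$, let $\hat F(v,u)$ be the empirical mean of $\mathbb 1(t\le\pi\le t+wu)$ times $\langle v,x-c_j\rangle$ clipped to $[-2D,2D]$.

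Consider the cells and curves $\gamma$ of Step 4. Since $w\ge\kappa$, integrating indicators and bounding the Gaussian tail gives

$$
\sup_{\|v\|=1,\ u\in[0,1]}\Big|\hat F(v,u)-w\int_0^u\langle v,\gamma\rangle\Big|\lessapprox\sqrt{\kappa w}.
$$

Choose $\gamma'$ to minimize this discrepancy over a fixed finite $\kappa$-net of the class $\mathcal G$ in Lemma 3. Then $\rho(\gamma-\gamma')\lessapprox\sqrt{\kappa/w}\lesssim\tau$, so Steps 4 and 5 still apply.

The curves now cost no bits. The budget is $\lessapprox r+H\le2r$ when $n\le r^3$, and the squared risk is $\lessapprox\kappa$. □

## B Auxiliary lemmas

**Lemma 1** (Mixtures on a box)**.** *Let $\mathcal K$ be an axis-parallel box of diameter at most one. For $o\in\mathcal K$, put $\|f\|_o^2=\int f^2/\phi(\cdot-o)$.*

*(a) For a finite signed measure $\xi$ on $\mathcal K$,*
$$\|\xi*\phi\|_o^2=\sum_{k\ge0}\frac1{k!}\Big\|\int(\theta-o)^{\otimes k}d\xi(\theta)\Big\|^2.$$

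*(b) If $\xi\ge0$ has mass $m$ and barycenter $o$, then $\xi*\phi\ge e^{-1/2}m\,\phi(\cdot-o)$.*

*(c) Let $q:[0,1]\to[0,1]$ be monotone, let $\delta$ be bounded and measurable, and put $\gamma_s=\gamma+s\delta$. At any $s$ for which $\gamma_s$ is nondecreasing with values in $\mathcal K$, we have $\|\partial_sp_{\gamma_s,q}\|_o\lesssim\rho(\delta)$.*

*Proof.* Translate so that $o=0$. The inner product of $\phi(\cdot-\theta)$ and $\phi(\cdot-\theta')$ is $e^{\langle\theta,\theta'\rangle}$. Hence $\phi(\cdot-\theta)\mapsto(\theta^{\otimes k}/\sqrt{k!})_{k\ge0}$ extends to a linear isometry, which proves (a). Both sides are smooth in $\theta$, so the isometry also matches derivatives. Part (b) is Jensen's inequality for $\exp(\langle\theta,x\rangle-\|\theta\|^2/2)$.

For (c), let $\Delta$ be the vector of side lengths of $\mathcal K$. The $i$th coordinate of $\gamma_s$ has absolute value and total variation at most $\Delta_i$. The product $F=q\gamma_{s,i_1}\cdots\gamma_{s,i_{k-1}}$ therefore satisfies

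$$
|F(1)|+\mathrm{TV}(F)\le(k+1)\Delta_{i_1}\cdots\Delta_{i_{k-1}} .
$$

Integration by parts gives $\|\int F\delta\|\le\rho(\delta)\{|F(1)|+\mathrm{TV}(F)\}$. Square and sum over the indices, using $\|\Delta\|\le1$. This yields

$$
\Big\|\int q\,\delta\otimes\gamma_s^{\otimes(k-1)}du\Big\|\le(k+1)\rho(\delta).
$$

Hence $\|\partial_sp_{\gamma_s,q}\|_o^2\le\rho(\delta)^2\sum_kk^2(k+1)^2/k!$. □

**Lemma 2** (Geometry of monotone curves)**.** *Let $\theta$ be nondecreasing, $c\in\mathbb R^r$ and $k\ge1$ an integer. For an interval $I$, let $\Delta(I)=\sup_I\theta-\inf_I\theta$, taken coordinatewise.*

*(a) If $u_0<\dots<u_p$, then $\|\theta(u_p)-\theta(u_0)\|^2\ge\sum_i\|\theta(u_i)-\theta(u_{i-1})\|^2$.*

*(b) The interval $I$ splits into at most $k$ intervals $I_i$ with $\|\Delta(I_i)\|^2\le\langle\Delta(I_i),\Delta(I)\rangle\le\|\Delta(I)\|^2/k$.*

*(c) Some subspace $A$ of dimension at most $2k$ satisfies $\int_I\langle v,\theta-c\rangle^2du\le|I|\,\|\Delta(I)\|^2/k^2$ for all unit $v\perp A$.*

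*(d) For $t>0$, there are $v^\pm\in V_+$ such that $\|\theta(u)-c\|>2t$ implies $\langle v^+,\theta(u)-c\rangle\ge t$ or $\langle v^-,c-\theta(u)\rangle\ge t$.*

*Proof.* Increments have nonnegative inner products, which gives (a). For (b), the nondecreasing function $\langle\theta(\cdot),\Delta(I)\rangle$ maps $I$ into an interval of length $\|\Delta(I)\|^2$. Cut that interval into $k$ equal parts and take preimages.

For (c), refine the partition in (b) by $k$ intervals of equal length. This gives at most $2k$ intervals, with increments $\Delta_i$ satisfying $\sum_i\Delta_i\le\Delta(I)$. Pick a point $u_i$ in each, and let $A$ be spanned by the vectors $\theta(u_i)-c$. For unit $v\perp A$,

$$
\int_I\langle v,\theta-c\rangle^2du\le\frac{|I|}k\sum_i\langle|v|,\Delta_i\rangle^2 .
$$

The Gram matrix of the $\Delta_i$ has nonnegative entries and row sums at most $\|\Delta(I)\|^2/k$. This bounds its operator norm, and hence the last sum.

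For (d), let $\theta_*$ be the coordinatewise infimum of $\theta$ over $\{u:\|(\theta(u)-c)_+\|>t\}$. If this set is empty, choose $v^+$ arbitrarily. Otherwise $\theta_*$ is a limit of values on the set, so $\|(\theta_*-c)_+\|\ge t$. The direction $v^+$ of $(\theta_*-c)_+$ satisfies $\langle v^+,\theta(u)-c\rangle\ge t$ throughout the set. Construct $v^-$ symmetrically. If $\|\theta(u)-c\|>2t$, then its positive or negative part has norm above $t$. □

**Lemma 3** (Two nets)**.** *Let $\mathcal G$ be the class of nondecreasing curves on $[0,1]$ with diameter at most one and $\sup_u\|\gamma(u)\|\le D$. For $\tau\ge\kappa$, the following subclasses have $\tau$-nets in $(\mathcal G,\rho)$ of the stated sizes.*

*(a) Curves with $\|\gamma(1)-\gamma(0)\|_1\le b\sqrt r$: log-size $\lessapprox r+r\sqrt{b/\tau}$.*

*(b) Curves with $\int_0^1\langle v,\gamma\rangle^2du\le\lambda$ for all unit $v\perp A$: log-size $\lessapprox(1+1/\tau)\dim A+r\lambda/\tau^2$.*

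*Proof.* It suffices to partition each class into sets of $\rho$-diameter $O(\tau)$. We can then rescale $\tau$ by a constant and select one member of each set.

(a) Put $f_s=\lfloor\gamma_s\sqrt r/\tau\rfloor$. The integer vectors $f(0)$ and $f(1)$ have $\ell_1$ norms at most $r(1+D/\tau)$, so recording them takes $\lessapprox r$ bits. Let $a_s=f_s(1)-f_s(0)$. Then $\sum_sa_s\le r(1+b/\tau)$.

Convex $1$-Lipschitz functions on $[0,1]$ that vanish at zero have sup-norm entropy $O(\delta^{-1/2})$ at radius $\delta\le1$ [11]. The primitive of $f_s-f_s(0)$ is convex and $a_s$-Lipschitz, so recording it within error one takes $O(\sqrt{a_s})$ bits. The total is $O(r\sqrt{1+b/\tau})$. These records determine the primitive of each $\gamma_s$ within $O(\tau/\sqrt r)$, as required.

(b) Replace $P_A\gamma$ by its averages over $\lceil1/\tau\rceil$ equal intervals. Since the diameter is at most one, the $\rho$-error is at most $\tau$.

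For the orthogonal part, Cauchy–Schwarz gives $\|\int\psi\,P_{A^\perp}\gamma\|\le\sqrt\lambda\,\|\psi\|_{L_2[0,1]}$ for every scalar function $\psi$. If $\lambda\le\tau^2$, replace this part by zero. Otherwise replace it by its averages over $p=\lceil\lambda/\tau^2\rceil$ equal intervals. Taking $\psi$ to be $\mathbb 1_{[0,t]}$ minus its piecewise average shows that the $\rho$-error is at most $\sqrt{\lambda/p}\le\tau$.

Finally, record each average within distance $\tau$. This takes $\lessapprox\dim A$ bits for an average in $A$, and $\lessapprox r$ bits for an average in $A^\perp$. □

## References

[1] C. Lee, L. Li, H. H. Zhang and M. Wang. Nonparametric learning with matrix-valued predictors in high dimensions. Manuscript, to which our numbering refers. See also *Nonparametric trace regression in high dimensions via sign series representation*, arXiv:2105.01783.

[2] J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

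[3] J. Wang, X. Shen and Y. Liu. Probability estimation for large-margin classifiers. *Biometrika*, 2008.

[4] R. Dai, H. Song, R. F. Barber and G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

[5] Ž. Kereta, T. Klock and V. Naumova. Nonlinear generalization of the monotone single index model. arXiv:1902.09024.

[6] N. Flammarion, C. Mao and P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[7] S. Saha and A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Annals of Statistics*, 2020.

[8] N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional location Gaussian mixtures. arXiv:2002.05818.

[9] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

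[10] I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[11] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[14] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
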